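\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\balpha}{\boldsymbol{\alpha}}
\newcommand{\bdelta}{\boldsymbol{\delta}}
\newcommand{\bbf}{\boldsymbol{f}}
\newcommand{\bw}{\boldsymbol{w}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\cn}{\mathcal{N}}
\newcommand{\mathC}{\mathcal{C}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}

\begin{document}

\title{\bf A Short Proof of the $L_1$ Convergence Rate of Maximum Smoothed Likelihood Estimators in Mixtures with Known Mixing Proportions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we give a short proof of the $L_1$ convergence rate that Yu, Li, and Qin obtained for the maximum smoothed likelihood estimators of the component densities of a mixture with known mixing proportions. Jensen's inequality bounds the smoothed log-likelihood by a single integral. Its integrand involves the unknown densities only through their values at one point, and the data only through ordinary kernel averages. Bernstein's inequality for these averages then yields the rate. We need no entropy bounds for classes of densities, no general theorem on M-estimators, and no fixed-point equation. Furthermore, the proof works under weaker conditions, replaces the factor $n^{\vartheta}$ in the original rate by $\sqrt{\log n}$, and covers approximate maximizers.
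\end{abstract}

\noindent{\bf Running title:} A Short Proof of the Rate of MSL Estimators.

\section{Introduction}

In this paper, we study a sample $\{X_i,\balpha_i\}_{i=1}^n$ of independent copies of a pair $\{X,\balpha\}$. Here $X$ is a real measurement on a subject from one of $M$ subpopulations. The membership is not recorded, but the vector $\balpha=(\alpha_1,\ldots,\alpha_M)^\tau$ of membership probabilities is. Thus
\begin{equation}
X\mid\balpha\ \sim\ p_0(x,\balpha)=\sum_{j=1}^M\alpha_jf_{0,j}(x), \label{model}
\end{equation}
where the probability density functions (pdfs) $f_{0,1},\ldots,f_{0,M}$ are unknown and have no parametric form. Data of this kind arise in genetics and epidemiology.

Ma et al.~(2011) estimated the $f_{0,j}$ by kernel-based weighted least squares, which may give negative values. Yu et al.~(2014) obtained genuine pdfs $\widehat f_1,\ldots,\widehat f_M$ by maximizing a smoothed likelihood. Their criterion uses the nonlinear smoothing operator $\cn_h$ of Eggermont and LaRiccia (1995), which Levine et al.~(2011) had applied to multivariate mixtures. Their main result, Theorem 6, states that with bandwidths of order $h$, for every $\vartheta>0$,
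\begin{equation}
\int_{\RR}|\widehat f_j(x)-f_{0,j}(x)|\,dx=O_p(h^{1/2})+O_p(n^{-1/2+\vartheta}h^{-1/2}),\quad j=1,\ldots,M. \label{old-rate}
\end{equation}
That work was later published as Yu et al.~(2019); our numbering and descriptions refer to the 2014 version. More recently, Du Roy de Chaumaray et al.~(2025) studied convergence rates in the model of Levine et al.~(2011), and also related squared $L_1$ errors to differences of smoothed likelihoods. Their model is different, and they maximize over bounded densities with smooth logarithms, so their results do not contain (\ref{old-rate}).

The only proof of (\ref{old-rate}) that we know of is the original one. It uses nine lemmas and has three stages. (1) A bracketing entropy bound and a general rate theorem for M-estimators give a Hellinger rate for $\sum_j\alpha_j\cn_{h_j}\widehat f_j$ (their Theorem 4). (2) This is converted to an $L_1$ rate for $\cn_{h_j}\widehat f_j$ (their Theorem 5). (3) The operator $\cn_{h_j}$ is removed with the help of a fixed-point equation for the maximizer (their Theorem 2), a truncation, and entropy bounds for several more function classes.

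We bound the error of $\widehat f_j$ directly, so these intermediate theorems are neither used nor reproved. The main step is a deterministic inequality that eliminates $\cn_{h_j}$ before any probability is involved. What remains at each point of the line is a linear form and a quadratic form in $M$ real variables, and their coefficients do not depend on the candidate densities. The only tail bound that we quote is Bernstein's inequality.

Section \ref{section-est} recalls the estimators. Section \ref{section-asy} states the results and explains the idea of the proof. The conditions and the complete proof are in the Appendix.

\section{Maximum Smoothed Likelihood Estimation}\label{section-est}

Let the kernel $K$ be a bounded pdf that vanishes outside $[-L,L]$, and put $K_h(t)=K(t/h)/h$. For a nonnegative, locally integrable function $f$, define
$$
\cn_hf(x)=\exp\left\{\int_{\RR}K_h(u-x)\log f(u)\,du\right\},
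$$
where $\log 0=-\infty$, $0\cdot\log 0=0$, and $e^{-\infty}=0$. This is a local geometric mean of $f$; in particular, $\cn_h(fg)=\cn_hf\cdot\cn_hg$.

Let $\mathC$ be the set of all $M$-tuples $\bbf=(f_1,\ldots,f_M)$ of pdfs on $\RR$. As in the analysis of Yu et al.~(2014), these pdfs may extend beyond the support of $X$. For bandwidths $h_1,\ldots,h_M$, the smoothed log-likelihood is
$$
l_n(\bbf)=\sum_{i=1}^n\log\left\{\sum_{j=1}^M\alpha_{i,j}\cn_{h_j}f_j(X_i)\right\},
$$
and $\widehat\bbf=(\widehat f_1,\ldots,\widehat f_M)$ denotes any maximizer of $l_n$ over $\mathC$. Jensen's inequality gives $\cn_{h_j}f_j\le\sup_tK(t)/h_j$, so the supremum of $l_n$ is finite. We measure how far $\bbf$ is from attaining it by
$$
\Delta_n(\bbf)=\frac1n\Big\{\sup_{\mathC}l_n-l_n(\bbf)\Big\}\in[0,\infty].
$$

\section{Asymptotic Properties of $(\widehat f_1,\ldots,\widehat f_M)$}\label{section-asy}

In this section, we work under Conditions 1--4 in the Appendix. Each of them follows from the condition with the same number in Yu et al.~(2014). We first show that every $\bbf$ with a nearly maximal smoothed likelihood is close to the truth.

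\begin{theorem}\label{theorem-1}
Assume Conditions 1--4. There is a constant $C$ such that, for all sufficiently large $n$, with probability at least $1-n^{-2}$,
$$
\left\{\sum_{j=1}^M\int_{\RR}|f_j(x)-f_{0,j}(x)|\,dx\right\}^2\le C\left\{h+\frac{\log n}{nh}+\Delta_n(\bbf)\right\}\quad\mbox{for all }\bbf\in\mathC.
$$
\end{theorem}

Since $\Delta_n(\widehat\bbf)=0$ and $\sqrt{\log n}=o(n^\vartheta)$, the convergence rate follows at once.

\begin{theorem}\label{theorem-2}
Assume Conditions 1--4. For $j=1,\ldots,M$,
$$
\int_{\RR}|\widehat f_j(x)-f_{0,j}(x)|\,dx=O_p(h^{1/2})+O_p\left(\sqrt{\frac{\log n}{nh}}\right).
$$
In particular, (\ref{old-rate}) holds for every $\vartheta>0$.
\end{theorem}

The idea is easiest to see when all the bandwidths equal $h$. An average of geometric means is at most the geometric mean of the averages, so
$$
l_n(\bbf)\le\int_{\RR}\sum_{i=1}^nK_h(u-X_i)\log\{\balpha_i^\tau\bbf(u)\}\,du.
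$$
For each $u$, the integrand is a concave function of the vector $\bbf(u)\in\RR^M$. Its slope and curvature at the truth are kernel averages, so no uniform law over a class of densities is needed. When the bandwidths differ, the $M$ kernels still share a fixed fraction of their mass, and this common part supplies enough curvature.

\begin{remark}
Condition 2 allows the quartic kernel. Yu et al.~(2014) use it in their numerical work, but their conditions exclude it because it vanishes at $\pm L$. Also, by Theorem \ref{theorem-1}, the rate in Theorem \ref{theorem-2} holds for the output of any algorithm that reaches $\Delta_n=O_p\{h+\log n/(nh)\}$.
\end{remark}

\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}
\section*{Appendix: Proof of Theorem \ref{theorem-1}}

\subsection*{Technical Conditions}

\begin{itemize}
\item[] \underline{Condition 1}: There are constants $C_1,C_2>0$ and a sequence $h\to0$ with $nh\to\infty$ such that $C_1h\le h_j\le C_2h$ for all $j$ and $n$.

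\item[] \underline{Condition 2}: The kernel $K$ is a pdf of bounded variation that vanishes outside $[-L,L]$, and $K\ge\kappa$ on $[-\kappa,\kappa]$ for some $\kappa>0$.

\item[] \underline{Condition 3}: Each $f_{0,j}$ is positive and Lipschitz on $S=[c_1,c_2]$, and vanishes outside $S$.

\item[] \underline{Condition 4}: The matrix $E(\balpha\balpha^\tau)$ is positive definite.
\end{itemize}

We check that the conditions of Yu et al.~(2014) imply these. Condition 1 is unchanged. Their kernel is continuous and bounded away from zero on $[-L,L]$, with a bounded derivative in the interior; this gives Condition 2. Their $f_{0,j}$ are bounded away from zero on $S$ and have bounded second derivatives, hence bounded first derivatives, on $(c_1,c_2)$. This gives Condition 3, with the values at $c_1$ and $c_2$ defined by continuity. Finally, they assume that the support of $\balpha$ contains $M$ linearly independent vectors. If $E\{(\bz^\tau\balpha)^2\}=0$, then $\bz$ is orthogonal to this support, so $\bz=0$; this gives Condition 4.

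\subsection*{Preliminary Preparation}

We write $\PP_n$ for the average over the sample and $P_0$ for the expectation over $(X,\balpha)$. The letter $C$ and the symbols $\lesssim$ and $\gtrsim$ refer to positive constants that depend only on $K$, $C_1$, $C_2$, the $f_{0,j}$, and the law of $\balpha$. Throughout, $n$ is sufficiently large, and we discard the null event that some $X_i$ lies outside $S$. For $\bz\in\RR^M$, let $|\bz|=\sum_j|z_j|$. Set
$$
\eta=\sqrt{\frac{\log n}{nh}},\qquad R=LC_2,\qquad k(t)=\frac bh\,I\{|t|\le bh\},
$$
where $b=\min\{1/2,\kappa C_1,\kappa/C_2\}$. By Conditions 1 and 2, we have $k\le K_{h_j}$ for every $j$, and all these functions vanish outside $[-Rh,Rh]$.

The first lemma eliminates the smoothing operators. For equal bandwidths, its first step (\ref{jensen}) amounts to the concavity of $\cn_h$ (Eggermont 1999). For unequal bandwidths we use the classical coupling of distributions through a common part; see Lindvall (1992).

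\begin{lemma}\label{lemma-1}
Let $\bw=(w_1,\ldots,w_M)^\tau$ be a probability vector, and let $\bdelta=(\delta_1,\ldots,\delta_M)^\tau$ consist of locally integrable functions $\delta_j\ge-1$. For every $x$,
\begin{align*}
\log\sum_{j=1}^Mw_j\cn_{h_j}(1+\delta_j)(x)\le{}&\sum_{j=1}^Mw_j\int_{\RR}K_{h_j}(u-x)\delta_j(u)\,du\\
&-\int_{\RR}k(u-x)\frac{\{\bw^\tau\bdelta(u)\}^2}{2\{1+|\bdelta(u)|\}}\,du.
\end{align*}
\end{lemma}

\begin{proof}
Let $\rho=\int k=2b^2\in(0,1)$. We construct auxiliary random variables $U_1,\ldots,U_M$. With probability $\rho$, they all equal a single draw from the pdf $k(\cdot-x)/\rho$. Otherwise, they are drawn independently from the pdfs $(K_{h_j}-k)(\cdot-x)/(1-\rho)$. Then $U_j$ has pdf $K_{h_j}(\cdot-x)$, so
$$
\cn_{h_j}(1+\delta_j)(x)=\exp\big[E\log\{1+\delta_j(U_j)\}\big].
$$
Put $Y=\sum_jw_j\delta_j(U_j)$, which is integrable and at least $-1$. The function $\bz\mapsto\log\sum_jw_je^{z_j}$ is convex, so Jensen's inequality gives
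\begin{equation}
\log\sum_{j=1}^Mw_j\cn_{h_j}(1+\delta_j)(x)\le E\log(1+Y). \label{jensen}
\end{equation}
(If some logarithm is not integrable, apply this to the functions $\delta_j+\epsilon$ and let $\epsilon\downarrow0$, using monotone convergence.) Next, for $y\ge-1$,
$$
y-\log(1+y)=y^2\int_0^1\frac{s}{1+sy}\,ds\ge\frac{y^2}{2(1+|y|)}.
$$
Hence the right side of (\ref{jensen}) is at most $EY-E[Y^2/\{2(1+|Y|)\}]$. Here $EY$ is the first term of the claimed bound. In the second expectation, keep only the case of a single common draw $U$. In that case $Y=\bw^\tau\bdelta(U)$ and $|Y|\le|\bdelta(U)|$, which gives the second term.
\end{proof}

The second lemma is the usual uniform bound for kernel averages, obtained from the empirical measure of short intervals as in Stute (1982). We prove it from Bernstein's inequality (see Boucheron et al.~2013, Chapter 2). That inequality says that if $\bar Y$ is the mean of $n$ independent copies of a variable with values in $[0,1]$ and variance at most $\sigma^2$, then
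$$
\Pr(|\bar Y-E\bar Y|>t)\le2\exp\{-nt^2/(2\sigma^2+2t/3)\},\qquad t>0.
$$

\begin{lemma}\label{lemma-2}
Suppose $\eta\le1$, and let $v(x,\balpha)$ be a fixed measurable function with values in $[0,1]$. With probability at least $1-2n^{-3}$,
$$
\big|(\PP_n-P_0)\{v(X,\balpha)H(X)\}\big|\lesssim h\eta\,V(H)
$$
simultaneously for all functions $H$ that have finite total variation $V(H)$ on $\RR$ and vanish outside some interval of length $2Rh$.
\end{lemma}

\begin{proof}
Define the signed measure $\nu(B)=(\PP_n-P_0)[vI\{X\in B\}]$, which is carried by $S$. Partition $S$ into $n$ intervals of equal length, called cells. Call a union of consecutive cells a block if its length is at most $2Rh$. There are at most $n^2$ blocks, and each cell is a block because $nh\to\infty$.

The pdf of $X$ is bounded, so for a block $B$ the variance of $vI\{X\in B\}$ is at most $Ch$. Bernstein's inequality with $t=ah\eta\le ah$ gives
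$$
\Pr\{|\nu(B)|>ah\eta\}\le2\exp\left(-\frac{a^2\log n}{2C+2a/3}\right)\le2n^{-5}
$$
for a large constant $a$. Thus, with probability at least $1-2n^{-3}$, all blocks satisfy $|\nu(B)|\le ah\eta$. We work on this event.

If $B'$ is a subinterval of a cell $B$, then $0\le v\le1$ gives
$$
|\nu(B')|\le|\nu(B)|+\Pr(X\in B)\lesssim h\eta+1/n\lesssim h\eta.
$$
A subinterval of $S$ of length at most $2Rh$ is the disjoint union of at most one block and at most two such pieces. Therefore $|\nu(J)|\lesssim h\eta$ for all intervals $J$ of length at most $2Rh$.

Finally, let $H$ vanish outside such an interval $J$. Write $H=H_1-H_2$, where $H_1$ and $H_2$ are nondecreasing with values in $[0,V(H)]$. For $s=1,2$, each set $J\cap\{H_s>t\}$ is an interval, so
\[
\left|\int_JH_s\,d\nu\right|=\left|\int_0^{V(H)}\nu(J\cap\{H_s>t\})\,dt\right|\lesssim h\eta\,V(H).\qedhere
\]
\end{proof}

\subsection*{Proof of Theorem \ref{theorem-1}}

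For $\bbf\in\mathC$, let $D=\sum_j\int_{\RR}|f_j-f_{0,j}|$. We need to show that $D^2\lesssim h+\eta^2+\Delta_n(\bbf)$. Since $D\le2M$, we may assume that $\eta\le\eta_0$, where $\eta_0\in(0,1]$ is a constant to be fixed in Step 2. We may also assume that $\Delta_n(\bbf)<\infty$.

For $x\in S$, let $w_j(x,\balpha)=\alpha_jf_{0,j}(x)/p_0(x,\balpha)$. These are the posterior membership probabilities under (\ref{model}), and they form a probability vector $\bw$. Define the scalar and matrix kernel averages
$$
A_{n,j}(u)=\PP_n\{K_{h_j}(u-X)w_j\},\qquad G_n(u)=\PP_n\{k(u-X)\bw\bw^\tau\},
$$
and define $A_j(u)$ and $G(u)$ in the same way with $P_0$ in place of $\PP_n$. All of them vanish outside $T=[c_1-Rh,c_2+Rh]$.

The functions $K_{h_j}(u-\cdot)$ and $k(u-\cdot)$ have total variation $\lesssim1/h$. Apply Lemma \ref{lemma-2} to the $M+M^2$ functions $v=w_j$ and $v=w_jw_{j'}$. With probability at least $1-n^{-2}$, we obtain
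\begin{equation}
|A_{n,j}(u)-A_j(u)|\lesssim\eta,\qquad|\bz^\tau\{G_n(u)-G(u)\}\bz|\lesssim\eta|\bz|^2 \label{event}
\end{equation}
for all $j$, $u$, and $\bz$. This event does not involve $\bbf$. The rest of the proof is deterministic on it, and has three steps.

\medskip
In {\it Step 1}, we compare $\bbf$ with the truth. Extend $f_{0,j}$ from $S$ to a function $g_j$ on $\RR$ that equals $f_{0,j}(c_1)$ to the left of $S$ and $f_{0,j}(c_2)$ to the right. By Condition 3, $\log g_j$ is bounded and Lipschitz, so
\begin{equation}
e^{-Ch}\le g_j(u)/g_j(x)\le e^{Ch}\quad\mbox{when }|u-x|\le Rh. \label{lipschitz}
\end{equation}
Following Yu et al.~(2014), we use the renormalized extensions $f_j^*=g_jI_T/\int_Tg_j$ as comparison densities, where $I_T$ is the indicator of $T$. Put $\delta_j=f_j/g_j-1$. From (\ref{lipschitz}) and $\int_Tg_j\le1+Ch$, we have for $x\in S$,
\begin{align*}
\cn_{h_j}f_j^*(x)&\ge e^{-Ch}f_{0,j}(x),\\
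\cn_{h_j}f_j(x)&=\cn_{h_j}g_j(x)\,\cn_{h_j}(1+\delta_j)(x)\le e^{Ch}f_{0,j}(x)\,\cn_{h_j}(1+\delta_j)(x).
\end{align*}
Since $\bbf^*=(f_1^*,\ldots,f_M^*)\in\mathC$, it follows that
$$
-\Delta_n(\bbf)\le\frac{l_n(\bbf)-l_n(\bbf^*)}{n}\le Ch+\PP_n\log\sum_{j=1}^Mw_j\cn_{h_j}(1+\delta_j)(X).
$$
Applying Lemma \ref{lemma-1} at each observation and averaging, we get
\begin{equation}
\int_T\frac{\bdelta^\tau G_n\bdelta}{2(1+|\bdelta|)}\,du\le\Delta_n(\bbf)+Ch+\sum_{j=1}^M\int_TA_{n,j}\,\delta_j\,du. \label{basic}
\end{equation}

We also record how $\bdelta$ is related to $D$:
\begin{equation}
D\lesssim\int_S|\bdelta|\,du\le\int_T|\bdelta|\,du\lesssim D+h\lesssim1. \label{norms}
\end{equation}
Indeed, $f_j$ and $f_{0,j}$ are both pdfs, so $\int_{\RR}|f_j-f_{0,j}|=2\int_S(f_{0,j}-f_j)^+\le2\int_Sg_j|\delta_j|$. In the other direction, $\int_Tg_j|\delta_j|\le\int_{\RR}|f_j-f_{0,j}|+\int_{T\setminus S}g_j$. Now (\ref{norms}) follows because $g_j$ is bounded above and away from zero.

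\medskip
In {\it Step 2}, we bound the left side of (\ref{basic}) from below. Let $u\in S$. For small $h$, at least half of $[u-bh,u+bh]$ lies in $S$, so $\int_Sk(u-x)\,dx\ge b^2$. By Conditions 3 and 4,
$$
\bz^\tau G(u)\bz=\int_Sk(u-x)\,E\left[\frac{\{\sum_j\alpha_jf_{0,j}(x)z_j\}^2}{p_0(x,\balpha)}\right]dx\gtrsim|\bz|^2,
$$
where the expectation is over $\balpha$. We fix $\eta_0$ so small that, by (\ref{event}), we also have $\bz^\tau G_n(u)\bz\gtrsim|\bz|^2$ for all $u\in S$ and all $\bz$. Outside $S$, the matrix $G_n(u)$ is still positive semidefinite. The Cauchy--Schwarz inequality and (\ref{norms}) now give
\begin{equation}
\int_T\frac{\bdelta^\tau G_n\bdelta}{1+|\bdelta|}\,du\gtrsim\int_S\frac{|\bdelta|^2}{1+|\bdelta|}\,du\ge\frac{\left(\int_S|\bdelta|\,du\right)^2}{\int_S(1+|\bdelta|)\,du}\gtrsim D^2. \label{lower}
\end{equation}

\medskip
In {\it Step 3}, we bound the right side of (\ref{basic}) from above. With $\pi_j=E\alpha_j$, we have
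$$
A_j(u)=\pi_j\int_SK_{h_j}(u-x)f_{0,j}(x)\,dx.
$$
Thus $\int_TA_j=\pi_j$, and $A_j\le\pi_je^{Ch}g_j$ by (\ref{lipschitz}). Because $f_j$ is a pdf,
$$
\int_TA_j\,\delta_j\,du=\int_T\frac{A_j}{g_j}f_j\,du-\pi_j\le\pi_j(e^{Ch}-1)\lesssim h.
$$
Together with (\ref{event}) and (\ref{norms}), this yields
\begin{equation}
\sum_{j=1}^M\int_TA_{n,j}\,\delta_j\,du\lesssim h+\eta\int_T|\bdelta|\,du\lesssim h+\eta D. \label{upper}
\end{equation}

Substituting (\ref{lower}) and (\ref{upper}) into (\ref{basic}), we obtain
$$
D^2\le C\{\Delta_n(\bbf)+h+\eta D\}\le C\{\Delta_n(\bbf)+h\}+\tfrac12C^2\eta^2+\tfrac12D^2.
$$
Hence $D^2\lesssim h+\eta^2+\Delta_n(\bbf)$ for every $\bbf\in\mathC$, as required. \qed

\section*{References}

\begin{description}
\item Boucheron, S., Lugosi, G., and Massart, P. (2013). {\it Concentration Inequalities: A Nonasymptotic Theory of Independence}. Oxford University Press.

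\item Du Roy de Chaumaray, M., Levine, M., and Marbac, M. (2025). Rates of convergence of maximum smoothed log-likelihood estimators for semi-parametric multivariate mixtures. arXiv:2511.04226.

\item Eggermont, P. P. B. (1999). Nonlinear smoothing and the EM algorithm for positive integral equations of the first kind. {\it Applied Mathematics and Optimization}, 39, 75--91.

\item Eggermont, P. P. B. and LaRiccia, V. N. (1995). Maximum smoothed likelihood density estimation for inverse problems. {\it The Annals of Statistics}, 23, 199--220.

\item Levine, M., Hunter, D. R., and Chauveau, D. (2011). Maximum smoothed likelihood for multivariate mixtures. {\it Biometrika}, 98, 403--416.

\item Lindvall, T. (1992). {\it Lectures on the Coupling Method}. Wiley.

\item Ma, Y., Hart, J. D., and Carroll, R. J. (2011). Density estimation in several populations with uncertain population membership. {\it Journal of the American Statistical Association}, 106, 1180--1192.

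\item Stute, W. (1982). The oscillation behavior of empirical processes. {\it The Annals of Probability}, 10, 86--107.

\item Yu, T., Li, P., and Qin, J. (2014). Maximum smoothed likelihood component density estimation in mixture models with known mixing proportions. arXiv:1407.3152.

\item Yu, T., Li, P., and Qin, J. (2019). Maximum smoothed likelihood component density estimation in mixture models with known mixing proportions. {\it Electronic Journal of Statistics}, 13, 4035--4078.
\end{description}

\end{document}
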